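# A Short Proof of Finite Termination for Submodular Flows with Lexicographic Minimum-Mean Cycle Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** W. Cui and S. Fujishige showed that the negative cycle method for submodular flows keeps the flow feasible and terminates when minimum-mean cycles are chosen by a certain lexicographic rule. We give a short, self-contained proof of their theorem for arbitrary real costs, finite real capacities and real-valued submodular functions on distributive lattices. The proof builds a chain of tight sets such that the exchanges made in one iteration take place in different blocks of the chain. Both feasibility and termination follow from this.

## 1. Introduction

A. V. Goldberg and R. E. Tarjan [6] proved that repeatedly canceling a cycle of minimum mean cost solves the minimum-cost flow problem in strongly polynomial time. For the submodular flows of J. Edmonds and R. Giles [3], even feasibility is at issue, since exchanges that are allowed separately need not be allowed together. The negative cycle methods of S. Fujishige [4] and U. Zimmermann [13] preserve feasibility but may fail to terminate. W. Cui and S. Fujishige [1] obtained both properties by choosing among the minimum-mean cycles lexicographically, in the spirit of P. Schönsleben [10] and E. L. Lawler and C. U. Martel [9]. Polynomial algorithms with other selection rules were later given by C. Wallacher and U. Zimmermann [12] and by S. Iwata, S. T. McCormick and M. Shigeno [8].

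The proof in [1] has four main parts. Feasibility rests on a simultaneous exchange lemma quoted from [4], whose hypothesis is verified by a counting argument over the cycles formed by shortcuts. Termination rests on a quoted description of how new exchange arcs arise, followed by arguments that splice old and new minimum-mean cycles.

In the present paper these four parts are replaced by one lemma (Lemma 2.1), proved directly from the submodular inequality. We order the vertices by a suitable potential and break ties as the selection rule does. The smallest tight sets containing the initial segments of this order form a chain, and the selected cycle makes at most one exchange in each block of the chain. The exchanges therefore do not interfere with each other, which gives feasibility. The chain also stays tight, which controls all new exchange arcs at once and gives termination. The only outside fact used is the existence of shortest-path potentials.

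Several ingredients are borrowed. The plan of showing that the minimum mean never decreases, and that vertex labels advance while it stays fixed, is that of [1]. Potentials are used as in [6] and [11], and Lemma 3.1 is an instance of strict complementarity [7]. It is classical that a chain of tight sets decomposes a face of the base polyhedron into a direct sum (see [5, Section 3]), and the computation (2.5) is the usual proof of this. Level sets of potentials are also a standard tool for submodular flows (see, e.g., [2]). What we add is the choice of the chain and its use for both halves of the theorem. We know of no earlier proof of this kind, though our detailed comparison is with [1] only. We do not claim a polynomial bound.

## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ vertices and $m$ arcs. Loops and parallel arcs are allowed. Let $D\subseteq 2^V$ contain $\emptyset$ and $V$ and be closed under union and intersection. Let $f:D\to\mathbb R$ satisfy $f(\emptyset)=0$ and
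$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\in D).$$
Writing $b(X)=\sum_{v\in X}b(v)$, the *base polyhedron* is
$$B=\{b\in\mathbb R^V\mid b(X)\le f(X)\ (X\in D),\ b(V)=f(V)\}.$$

For $b\in B$, a set $X\in D$ is *$b$-tight* if $b(X)=f(X)$. By submodularity, unions and intersections of $b$-tight sets are $b$-tight. Hence each vertex $v$ lies in a smallest $b$-tight set, denoted by $\mathrm{dep}(b,v)$. Let $\chi_v$ be the unit vector of $v$. For $u\ne v$, the *exchange capacity*
$$\tilde c(b,u,v)=\min\{f(X)-b(X)\mid X\in D,\ v\in X,\ u\notin X\}\tag{2.1}$$
is the supremum of the numbers $d\geq 0$ with $b+d(\chi_v-\chi_u)\in B$, where $\min\emptyset=+\infty$. It is positive exactly when $u\in\mathrm{dep}(b,v)$. In that case we call $(u,v)$ an *exchange arc* for $b$.

We are given capacities $\underline c,\bar c:A\to\mathbb R$ and costs $\gamma:A\to\mathbb R$. For $\Phi:A\to\mathbb R$, let $\partial\Phi(v)$ be the flow leaving $v$ minus the flow entering $v$. We call $\Phi$ a *submodular flow* if $\underline c\le\Phi\le\bar c$ and $\partial\Phi\in B$. It is *optimal* if it minimizes $\sum_a\gamma(a)\Phi(a)$ among submodular flows.

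The *auxiliary network* $N_\Phi$ of a submodular flow $\Phi$ has vertex set $V$ and the following arcs:

- each $a\in A$ with $\Phi(a)<\bar c(a)$, of capacity $\bar c(a)-\Phi(a)$ and cost $\gamma(a)$;
- the reverse $\bar a$ of each $a\in A$ with $\Phi(a)>\underline c(a)$, of capacity $\Phi(a)-\underline c(a)$ and cost $\gamma(\bar a)=-\gamma(a)$;
- each exchange arc $(u,v)$ for $\partial\Phi$, of capacity $\tilde c(\partial\Phi,u,v)$ and cost $0$.

Arcs of the first two kinds are called *ordinary*. Parallel arcs are regarded as distinct. The cost of an arc does not depend on $\Phi$, and we denote it by $\gamma$ for all three kinds. A *cycle* is a directed cycle with no repeated vertex, and its *mean* is its cost divided by its number of arcs.

For a potential $p:V\to\mathbb R$, the *reduced cost* of an arc $a$ from $u$ to $v$ is
$$\gamma_p(a)=\gamma(a)+p(u)-p(v).$$
Reduced costs give every cycle the same total as the original costs. We use the following standard fact.

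**(P)** If a finite directed graph with arc lengths $\ell$ has no negative cycle, then some $p$ satisfies $\ell(a)+p(u)-p(v)\ge0$ for every arc $a$ from $u$ to $v$. (Take for $p(v)$ the least length of a path ending at $v$, allowing the trivial path.)

The next optimality criterion is well known. We include its proof for completeness.

**Theorem 2.1** [4, 13]. *If $N_\Phi$ has no negative cycle, then the submodular flow $\Phi$ is optimal.*

*Proof.* By (P), choose $p$ with $\gamma_p\ge0$ on $N_\Phi$. Then $u\in\mathrm{dep}(\partial\Phi,v)$ implies $p(u)\ge p(v)$. So each level set $\{v\mid p(v)\ge t\}$ is a union of sets $\mathrm{dep}(\partial\Phi,v)$ and is $\partial\Phi$-tight. Since $p$ is a constant plus a nonnegative combination of the characteristic vectors of its level sets, every submodular flow $\Psi$ satisfies $p\cdot(\partial\Psi-\partial\Phi)\le0$. Hence
$$\sum_{a\in A}\gamma(a)(\Psi(a)-\Phi(a))=\sum_{a\in A}\gamma_p(a)(\Psi(a)-\Phi(a))-p\cdot(\partial\Psi-\partial\Phi)\ge0,$$
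because $a$ is in $N_\Phi$ when $\Psi(a)>\Phi(a)$, and $\bar a$ is in $N_\Phi$ when $\Psi(a)<\Phi(a)$. □

We now come to the key lemma. Given $b\in B$ and a linear order $\prec$ on $V$, define
$$h(u)=\text{the first vertex } v \text{ such that } u\in\mathrm{dep}(b,v).\tag{2.2}$$
Thus $h(u)$ is the first among $u$ and the heads of the exchange arcs leaving $u$.

**Lemma 2.1.** *Let $C$ be a set of exchange arcs for $b$, all of the form $(u,h(u))$ and with distinct heads. Let $d>0$ satisfy $d\le\tilde c(b,u,v)$ for all $(u,v)\in C$, and put*
$$b'=b+d\sum_{(u,v)\in C}(\chi_v-\chi_u).\tag{2.3}$$
*Then:*

*(i) $b'\in B$.*

*(ii) Every exchange arc $(u,v)$ for $b'$ satisfies $h(u)\preceq v$.*

*(iii) An arc $(u,v)\in C$ with $\tilde c(b,u,v)=d$ is not an exchange arc for $b'$.*

*Proof.* Write $V=\{v_1\prec\dots\prec v_n\}$ and let
$$S_i=\mathrm{dep}(b,v_1)\cup\dots\cup\mathrm{dep}(b,v_i).$$
The sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n=V$ are $b$-tight. The *block* $S_i\setminus S_{i-1}$ consists of the vertices $u$ with $h(u)=v_i$. If $(u,v_i)\in C$, then $v_i$ lies in this block as well as $u$, for $v_i\in S_{i-1}$ would imply $u\in\mathrm{dep}(b,v_i)\subseteq S_{i-1}$.

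So each exchange in (2.3) takes place inside one block, and no block contains two of them. Put $b_i=b+d(\chi_{v_i}-\chi_u)$ if $C$ has an arc $(u,v_i)$, and $b_i=b$ otherwise. Then $b_i\in B$, and
$$b'(S_i)=f(S_i),\qquad b'(Y)=b_i(Y)\quad\text{whenever } S_{i-1}\subseteq Y\subseteq S_i.\tag{2.4}$$
For $X\in D$ write $X_i=(X\cap S_i)\cup S_{i-1}\in D$.

(i) By (2.4), $b_i\in B$ and submodularity,
$$\begin{aligned}b'(X\cap S_i)-b'(X\cap S_{i-1})&=b_i(X_i)-f(S_{i-1})\\&\le f(X_i)-f(S_{i-1})\\&\le f(X\cap S_i)-f(X\cap S_{i-1}).\end{aligned}\tag{2.5}$$
Summing over $i$ gives $b'(X)\le f(X)$. Also $b'(V)=f(V)$.

(ii) Let $v=v_i$. The set $S_i$ is $b'$-tight and contains $v$, so $u\in\mathrm{dep}(b',v)\subseteq S_i$. This means $h(u)\preceq v_i$.

(iii) Let $v=v_i$, and let $X$ attain the minimum in (2.1). The sets $X$, $S_{i-1}$ and $S_i$ are $b_i$-tight, and hence so is $X_i$. By (2.4), $X_i$ is $b'$-tight. It contains $v$ but not $u$. □

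## 3. Feasibility of Minimum-mean Cycles

Let $Q$ be a negative cycle in $N_\Phi$, and let $d$ be the least capacity of its arcs. Since $Q$ contains an ordinary arc, $0<d<\infty$. Note that $Q$ cannot contain both $a$ and $\bar a$. To *cancel* $Q$ is to replace $\Phi$ by
$$\Phi'(a)=\begin{cases}\Phi(a)+d&\text{if } a\in Q,\\ \Phi(a)-d&\text{if }\bar a\in Q,\\ \Phi(a)&\text{otherwise}\end{cases}\qquad(a\in A).$$
Clearly $\underline c\le\Phi'\le\bar c$. The vectors $\chi_v-\chi_u$ sum to zero over the arcs $(u,v)$ of $Q$. Therefore, if $C$ is the set of exchange arcs of $Q$,
$$\partial\Phi'=\partial\Phi+d\sum_{(u,v)\in C}(\chi_v-\chi_u).\tag{3.1}$$
We call $Q$ *feasible* if $\partial\Phi'\in B$, that is, if $\Phi'$ is a submodular flow.

Let $\mu(\Phi)$ be the minimum mean of a cycle in $N_\Phi$, or $+\infty$ if there is no cycle. An arc is *critical* if it lies on a minimum-mean cycle. Fix a bijection $\pi:V\to\{1,\dots,n\}$. The algorithm of Cui and Fujishige [1] is the following.

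> **(PA)** Start from any submodular flow $\Phi$. While $\mu(\Phi)<0$, cancel a cycle $Q$ chosen by this rule:
>
> **(∗)** $Q$ is a minimum-mean cycle of $N_\Phi$, and for each arc $(u,v)$ of $Q$, the vertex $v$ has the least value of $\pi$ among the heads of the critical arcs leaving $u$.

The potential in the next lemma is needed only for the analysis.

**Lemma 3.1.** *Let $\varepsilon=-\mu(\Phi)>0$. There is a potential $p$ such that $\gamma_p(a)\ge-\varepsilon$ for every arc $a$ of $N_\Phi$, with equality if and only if $a$ is critical.*

*Proof.* Under the lengths $\gamma+\varepsilon$, no cycle is negative and every cycle through a noncritical arc is positive. There are finitely many cycles, so we may shorten all noncritical arcs by some $\delta>0$ without creating a negative cycle. Now (P) gives $p$ with $\gamma_p\ge-\varepsilon$ on all arcs and $\gamma_p\ge-\varepsilon+\delta$ on noncritical arcs. On a minimum-mean cycle the reduced costs have average $-\varepsilon$, so they all equal $-\varepsilon$. □

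In particular, every cycle made of critical arcs is a minimum-mean cycle. It follows that (∗) can always be obeyed. Start at the tail of a critical arc and keep following a critical arc whose head has the least $\pi$. The first repeated vertex closes a suitable cycle.

Given $\Phi$ with $\varepsilon=-\mu(\Phi)>0$, take $p$ from Lemma 3.1. **Order $V$ by decreasing $p$, breaking ties by increasing $\pi$.** Let $h$ be defined by (2.2) for this order and $b=\partial\Phi$. Also put
$$r_\Phi(u)=\min\{\pi(v)\mid (u,v)\text{ is a critical exchange arc of }N_\Phi\},$$
with $r_\Phi(u)=n+1$ if there is no such arc. The labels $r_\Phi$ do not depend on $p$.

By Lemma 3.1, an exchange arc $(u,v)$ satisfies $p(v)\le p(u)+\varepsilon$, with equality exactly when it is critical. Since $h(u)$ is the first among $u$ and the heads of these arcs, we have for every $u\in V$
$$p(h(u))\le p(u)+\varepsilon,\tag{3.2}$$
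$$p(h(u))=p(u)+\varepsilon\iff r_\Phi(u)\le n\iff r_\Phi(u)=\pi(h(u)).\tag{3.3}$$

**Theorem 3.1.** *If $\mu(\Phi)<0$, every cycle $Q$ satisfying (∗) is feasible.*

*Proof.* Let $(u,v)$ be an exchange arc of $Q$. Rule (∗) gives $\pi(v)=r_\Phi(u)$, so $v=h(u)$ by (3.3). The arcs of a cycle have distinct heads. Thus Lemma 2.1 applies to (3.1), and part (i) gives $\partial\Phi'\in B$. □

The other feasibility theorem of [1] is a special case.

**Theorem 3.2.** *If $\mu(\Phi)<0$, every minimum-mean cycle $Q$ with the fewest arcs is feasible.*

*Proof.* A critical arc from a vertex $u$ of $Q$ cannot enter any vertex of $Q$ other than the successor of $u$, since it would close a shorter cycle of critical arcs. Hence $Q$ satisfies (∗) for any $\pi$ that numbers the vertices of $Q$ first. Feasibility does not depend on $\pi$, so Theorem 3.1 applies. □

## 4. Analysis of the Algorithm

For a submodular flow $\Phi$ with $\mu(\Phi)<0$, let $k(\Phi)$ be the number of critical ordinary arcs of $N_\Phi$, and define
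$$M(\Phi)=k(\Phi)+\sum_{u\in V}\bigl(n+1-r_\Phi(u)\bigr).$$
A negative cycle contains an ordinary arc. The arcs $a$ and $\bar a$ have opposite reduced costs, so by Lemma 3.1 they are not both critical. Hence $1\le k(\Phi)\le m$, and
$$1\le M(\Phi)\le m+n^2.\tag{4.1}$$

**Lemma 4.1.** *If an iteration of (PA) changes $\Phi$ to $\Phi'$, then $\mu(\Phi')\ge\mu(\Phi)$. If equality holds, then $M(\Phi')<M(\Phi)$.*

*Proof.* Let $Q$ be the canceled cycle, and keep the $\varepsilon$, $p$, $\prec$ and $h$ associated with $\Phi$ in Section 3. As shown in the proof of Theorem 3.1, Lemma 2.1 applies with $b=\partial\Phi$ and $b'=\partial\Phi'$.

An ordinary arc of $N_{\Phi'}$ either belongs to $N_\Phi$, or is the reverse of an arc of $Q$ and has reduced cost $+\varepsilon$. An exchange arc $(u,v)$ of $N_{\Phi'}$ has $h(u)\preceq v$ by Lemma 2.1(ii), so (3.2) gives
$$p(v)\le p(h(u))\le p(u)+\varepsilon.\tag{4.2}$$
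Thus $\gamma_p\ge-\varepsilon$ on all of $N_{\Phi'}$, and $\mu(\Phi')\ge-\varepsilon=\mu(\Phi)$.

Suppose that $\mu(\Phi')=-\varepsilon$. Then every critical arc of $N_{\Phi'}$ has reduced cost exactly $-\varepsilon$. If such an arc is ordinary, it belongs to $N_\Phi$ and is critical there by Lemma 3.1. If it is an exchange arc $(u,v)$, both inequalities in (4.2) are equalities. Then (3.3), $h(u)\preceq v$ and the tie-breaking rule give
$$r_\Phi(u)=\pi(h(u))\le\pi(v).$$
Consequently $k(\Phi')\le k(\Phi)$, and $r_{\Phi'}(u)\ge r_\Phi(u)$ for all $u$.

Finally, take an arc of $Q$ whose capacity is $d$. If it is ordinary, it is absent from $N_{\Phi'}$, so $k(\Phi')<k(\Phi)$. If it is an exchange arc $(u,v)$, it is absent from $N_{\Phi'}$ by Lemma 2.1(iii). Then $r_{\Phi'}(u)\ne\pi(v)=r_\Phi(u)$, so $r_{\Phi'}(u)>r_\Phi(u)$. In either case $M(\Phi')<M(\Phi)$. □

We now obtain the theorem of Cui and Fujishige [1, Theorems 3.1 and 4.3].

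**Theorem 4.1.** *For any real data as in Section 2, any bijection $\pi$, any initial submodular flow and any choices of cycles satisfying (∗), algorithm (PA) maintains a submodular flow and stops after finitely many iterations with an optimal one. At most $m+n^2$ iterations start with the same value of $\mu(\Phi)$.*

*Proof.* By Theorem 3.1, every iterate is a submodular flow. By Lemma 4.1, $\mu(\Phi)$ never decreases, and by Lemma 4.1 and (4.1), at most $m+n^2$ iterations start with any one value. Each such value is the mean of a cycle in a fixed finite graph with fixed costs, namely the graph consisting of all $a\in A$, their reverses, and one arc $(u,v)$ of cost $0$ for each pair $u\ne v$. So only finitely many values occur, and the algorithm stops. The final flow is optimal by Theorem 2.1. □
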